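# Can Simulation-Free Training Match Maximum Likelihood for Deterministic Flows?

Claude

*Autonomous unpublished manuscript*

## Abstract

Flow models are trained by regression along a noising path and sampled by solving an ODE. The regression needs no ODE solves, but it does not control the law that the ODE produces. We ask whether some simulation-free objective controls this law with about as few samples as maximum likelihood, for an arbitrary hypothesis class, and we construct one. Given $N$ velocity fields that include the true one, it reaches total variation error $\epsilon$ from $O((1+\kappa^2)\log N/\epsilon^2)$ samples. The constant $\kappa$ depends only on the data law and the noise range. If $\Lambda$ is the logarithmic width of that range, then $\kappa^2$ is $O(\Lambda)$ for log-concave data, $O(\Lambda\log 2k)$ for mixtures of $k$ Gaussians with a common spherical covariance, and at most $2\Lambda$ times a mutual information in general. The regularity of the candidates affects only the number of noise draws, and only polynomially. Conditional flow matching has no finite sample complexity in this setting, and every method needs order $\log N/\epsilon^2$ samples. The proof decomposes the continuity-equation residual along the noising path of a single example.

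**Table 1.** Data samples sufficient for total variation error $\epsilon$ when the class contains the true field, in units of $\log N/\epsilon^2$ and up to absolute constants. Here $I$ is the mutual information between an example and its least noisy version.

| Data law | Conditional flow matching (Prop. 6.1) | This paper (Thms. 4.2, 5.1) | With ODE solves [4] |
|---|---|---|---|
| Log-concave | no finite bound | $\Lambda$ | $1$ |
| $K$-Lipschitz optimal denoiser, $K\ge1$ | no finite bound | $K\Lambda$ | $1$ |
| $k$ Gaussians, common spherical covariance | no finite bound | $\Lambda\log 2k$ | $1$ |
| Finite second moment | no finite bound | $1+\Lambda I$ | $1$ |

## 1 Introduction

A flow model generates data by integrating a learned velocity field. It can be fitted through its likelihood, which takes an ODE solve per example [3], or by conditional flow matching (CFM), which regresses the field at noised training points [2]. Only the first route has a general statistical guarantee: with likelihoods, $O(\log N/\epsilon^2)$ samples select an accurate model from any $N$ candidates that include a correct one [4]. CFM does not see the divergence of the field, and the divergence determines the density. This defect is well known [5, 6], and several objectives aim to repair it [5, 7, 8, 9]. To our knowledge none has a sample-size guarantee for a general class, which leaves a question open:

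> *Can an objective that never solves the ODE learn its output law from about as many samples as maximum likelihood, whatever the hypothesis class?*

There are two obstacles. First, the natural measure of error is the residual of the continuity equation, which involves the unknown score. Its observable version has noise of order $\sqrt d$ in dimension $d$, even at the optimum. Second, a candidate may be arbitrarily wrong around examples that the training set missed. ODE trajectories are not tied to individual examples, so many of them could pass through that region.

We start from the method of Han, Sun and Lin [1]. They fix one example, compare its Gaussian path with the model's path, and isolate the term that CFM omits. Their aim is to decide when a CFM loss equals a log-likelihood. We apply the same fixed-example comparison to the observable residual $R_D$ of a candidate $D$:

$$
R_D=\underbrace{\rho_D}_{\text{transport error}}+\underbrace{R_m}_{\text{candidate-free noise}}+\underbrace{e_D\cdot\zeta}_{\text{velocity–score product}} .
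$$

The score-calibrated CFM loss of [1] absorbs the last term. The middle term is large for one noise draw. After it is averaged along one example's path against any test function bounded by one, its variance is at most $\kappa^2$. The same constant limits how much mass the ODE can carry through regions that the sample missed.

The paper makes three contributions.

- **A pointwise certificate for the ODE.** We bound the total variation error by per-example errors, allowing an arbitrary set of examples to be discarded. A square-function estimate bounds $\kappa$ without reference to the dimension.
- **A simulation-free objective with a near-likelihood rate.** It adds to CFM a test built from a second member of the class. The guarantee allows misspecification, and the number of data samples does not depend on any Lipschitz constant of the candidates.
- **Lower bounds.** CFM fails on classes of three 2-Lipschitz fields. The factor $\log N/\epsilon^2$ is necessary, and the number of noise draws must grow with the Lipschitz constant.

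## 2 Related Work

**Guarantees for deterministic samplers.** Benton et al. [10] turn velocity error into Wasserstein error, at a cost exponential in the integrated Lipschitz constant. Li et al. [11] bound total variation by $\sqrt d$ times the score error plus $d$ times the Jacobian error, up to logarithms and discretization. They also show that score accuracy alone is insufficient; see [12] for further counterexamples. Finite-sample analyses treat CFM over specific network classes [13, 14, 15], or Jacobian estimation under structural assumptions on the data [16]. Nearly dimension-free bounds for score learning [17] serve the stochastic sampler. We keep the plain ODE and require just one accurate member of the class.

**Objectives aimed at the ODE.** Lu et al. [5] match higher derivatives of the score, Ben-Hamu et al. [8] penalize a continuity residual for a prescribed density path, and Dolga et al. [9] give a variational objective for deterministic steps. The closest work is Huang et al. [7]. The residuals $\rho_D$ and $R_D$, and the bound of total variation by the integral of $|\rho_D|$, appear there. Their objective replaces $|\rho_D|$ by the upper bound $|R_D|$, which does not vanish at the true field. We show how to test $\rho_D$ itself, and at what statistical cost.

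**Tools.** Sign tests indexed by pairs of candidates follow Scheffé and Yatracos (see [4]), and we use the min–max median-of-means principle [18]. Learned Stein critics [19] and test functions for Bellman residuals [20] are related devices. Theorem 4.1(iii) is a form of the diffusion ELBO [21]. Theorem 4.2(a) adapts Littlewood–Paley estimates [22] and the Bochner formula [23] to a reference measure that moves with the noise level.

## 3 Preliminaries

### 3.1 Gaussian Paths and Deterministic Flows

Let $X\sim P$ on $\mathbb R^d$, with $m_2^2=\mathbb E|X|^2<\infty$, and let $Z$ be an independent standard Gaussian. Write $\sigma=e^\tau$ for $\tau\in[\tau_0,\tau_1]$, with endpoints $\sigma_0,\sigma_1$, and assume $\Lambda=\tau_1-\tau_0\ge1$. All $\tau$-integrals are over this interval.

The noised example $Y=X+\sigma Z$ has density $p_\tau$ and conditional law $q^x_\tau=\mathcal N(x,\sigma^2I_d)$. Setting $\sigma=t/(1-t)$ and multiplying by $1-t$ gives the linear path $(1-t)X+tZ$. With $m(y,\tau)=\mathbb E[X\mid Y=y]$, Tweedie's formulas read

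$$
s:=\nabla\log p_\tau=\frac{m-y}{\sigma^2},\qquad \Sigma:=\nabla m=\frac{\operatorname{Cov}(X\mid Y=y)}{\sigma^2}.
$$

We parametrize velocity fields by denoisers. A candidate $D$ defines the ODE $dy/d\tau=y-D(y,\tau)$. Start it at $\tau_1$ from $\pi=\mathcal N(0,\sigma_1^2I_d)$, and let $p^D$ be its law at $\tau_0$. The true field corresponds to $D=m$.

For a function $F(x,y,\tau)$, its integral along the path of the example $x$ is

$$
\langle F\rangle_x=\int\mathbb E_{Y\sim q^x_\tau}F(x,Y,\tau)\,d\tau .
$$

The score-calibrated CFM loss of [1], with weight $(1-t)/t$, is $\langle|D-x|^2/\sigma^2\rangle_x$.

### 3.2 The Learning Problem

We receive $n$ independent samples from $P$ and a class $\mathcal D$ of $N$ candidates. We must choose $\widehat D\in\mathcal D$ with $\mathrm{TV}(p^{\widehat D},p_{\tau_0})$ small. A method is *simulation-free* if it evaluates candidates and their derivatives only at points chosen without reference to the candidates. For networks stored in finite precision, $\log_2N$ is at most the number of bits in the weights.

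**Assumption 3.1.** *Each $D\in\mathcal D$ and its Jacobian $\nabla D$ are continuous in $(y,\tau)$, and $\nabla D$ is bounded.*

This makes the flows well defined. The bound on $\nabla D$ may be arbitrarily large.

## 4 A Pointwise Decomposition of the Continuity Residual

**Setup.** The path $q^x_\tau$ is transported by the field $y-x$. Its failure to follow the candidate's field is measured by

$$
R_D:=\frac{\partial_\tau q^x_\tau+\nabla\cdot\big(q^x_\tau\,(y-D)\big)}{q^x_\tau}=-\nabla\cdot D+\frac{(D-x)\cdot(y-x)}{\sigma^2}.\tag{1}
$$

After an integration by parts, the likelihood identity of [1] says that $\frac{d}{d\tau}\mathrm{KL}(q^x_\tau\|p^D_\tau)$ is the $q^x_\tau$-mean of $R_D\log(q^x_\tau/p^D_\tau)$, where $p^D_\tau$ is the model's law at time $\tau$. Thus likelihood tests $R_D$ against a function that takes an ODE solve to compute. We will use other tests.

Define

$$
e_D=\frac{D-m}{\sigma},\qquad \zeta=\frac{m-x}{\sigma},\qquad \rho_D=-\nabla\cdot(D-m)-(D-m)\cdot s,
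$$

and the per-example error

$$
b_D(x)=\big\langle|\rho_D|+|e_D|^2\big\rangle_x .
$$

Let $\kappa$ be the smallest constant such that, for every bounded measurable $g$,

$$
\int\mathbb E\,\big|\mathbb E[g(X)R_m\mid Y]\big|\,d\tau\le\kappa\sqrt{\operatorname{Var}g(X)}.\tag{2}
$$

The left side is the expected total variation of the posterior mean $\mathbb E[g(X)\mid Y]$ along a trajectory of the true ODE.

**Theorem 4.1 (Signal and two kinds of noise).**

*(i) We have $R_D=\rho_D+R_m+e_D\cdot\zeta$, with $\mathbb E[R_m\mid Y]=0$ and $\mathbb E[\zeta\mid Y]=0$.*

*(ii) For every measurable $\psi(y,\tau)\in[-1,1]$, the variable $\langle\psi R_m\rangle_X$ has mean zero and variance at most $\kappa^2$.*

*(iii) For every field $w(y,\tau)$ with $\mathbb E\langle|w|^2\rangle_X<\infty$,*
$$
\mathbb E\exp\big(-\langle|w|^2+2w\cdot\zeta\rangle_X\big)\le1 .
$$

Appendix A.1 gives the proof. For standard Gaussian data and $\sigma\le1$, $\mathbb ER_m^2$ is of order $d$. The next theorem shows that averaging along the path removes this factor.

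**Theorem 4.2 (Bounds on $\kappa$).** *Let $Y_0=X+\sigma_0Z$.*

*(a) If $\Sigma\preceq KI_d$ everywhere, then $\kappa^2\le K\Lambda/2$. For log-concave $P$ one may take $K=1$.*

*(b) For every $P$, $\kappa^2\le2\Lambda\,I(X;Y_0)$.*

*(c) If $X=U+aZ'$, with $a>0$ and $Z'$ a standard Gaussian independent of $U$, then $\kappa^2\le5\Lambda\,(1+I(U;Y_0))$.*

Appendix A.2 gives the proof. If $U$ takes $k$ values, then $I(U;Y_0)\le\log k$ whatever their separation. If $k$ balls of radius $\sigma_0$ cover the support of $P$, then $I(X;Y_0)\le\log k+\frac12$, so (b) adapts to intrinsic dimension.

**Theorem 4.3 (A certificate that may discard examples).** *For every candidate $D$ and every measurable $G\subseteq\mathbb R^d$, with $\eta=P(G^c)$,*

$$
\mathrm{TV}(p^D,p_{\tau_0})\le\frac{m_2}{2\sigma_1}+\frac12\,\mathbb E\big[b_D(X)\mathbf 1_G(X)\big]+\frac\kappa2\sqrt\eta+\frac98\,\eta .
$$

Appendix A.3 gives the proof. The error $b_D$ may be arbitrarily large outside $G$. This is what keeps the candidates' regularity out of the sample size.

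## 5 Upper Bound: Simulation-Free Selection

### 5.1 The Objective

The ideal test is the sign of $\rho_D$, which depends on the unknown $m$. At the optimum, velocity determines score, a fact that [1] calls score calibration. So every rival $D'$ supplies a guess for both, and hence a guess for $\rho_D$:

$$
\widehat\rho_{D,D'}=-\nabla\cdot(D-D')-(D-D')\cdot\frac{D'-y}{\sigma^2},\qquad \psi_{D,D'}=\operatorname{sign}\widehat\rho_{D,D'}.
$$

We add the resulting test to the difference of CFM losses:

$$
h_{D,D'}=\frac{|D-x|^2-|D'-x|^2}{\sigma^2}+\psi_{D,D'}\,R_D .\tag{3}
$$

Fix $\delta\in(0,1)$, let $L$ be the least odd integer with $L\ge4\log(2N/\delta)$, and assume $n\ge L$. The estimator has three steps.

1. Form $L$ disjoint blocks of $\ell=\lfloor n/L\rfloor$ examples.
2. For each example, draw $r$ independent pairs $(\tau,Z)$ with $\tau$ uniform. Let $\widehat S_j(D,D')$ be the average of $\Lambda\,h_{D,D'}(x,x+\sigma Z,\tau)$ over the examples and draws of block $j$.
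3. Return
$$
\widehat D\in\arg\min_{D\in\mathcal D}\ \max_{D'\in\mathcal D}\ \operatorname*{median}_{j\le L}\ \widehat S_j(D,D').
$$

Candidates and their divergences are evaluated only at noised training points. The estimator does not need to know $\kappa$. We allow $r=\infty$, meaning exact integration over the noise.

### 5.2 The Guarantee

Define the approximation error and the second moment of one draw by

$$
\alpha=\min_{D\in\mathcal D}\mathbb E\,b_D(X),\qquad V=\max_{D,D'\in\mathcal D}\Lambda\,\mathbb E\langle h_{D,D'}^2\rangle_X .
$$

**Theorem 5.1 (Sample complexity).** *There is an absolute constant $C$ such that, under Assumption 3.1, with probability at least $1-\delta$,*

$$
\mathrm{TV}(p^{\widehat D},p_{\tau_0})\le\frac{m_2}{2\sigma_1}+C\alpha+C\sqrt{\frac{(1+\kappa^2+V/r)\log(2N/\delta)}{n}} .
$$

*The term $V/r$ is absent when $r=\infty$.*

Appendix A.4 gives the proof. If $m\in\mathcal D$, then $\alpha=0$. Taking $r\ge V$ and $\sigma_1\ge m_2/\epsilon$ then gives Table 1. In its first three rows the dimension enters the factor $1+\kappa^2$ only through $\Lambda$, which is logarithmic in $m_2/(\epsilon\sigma_0)$.

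**Proposition 5.2 (The remaining terms).**

*(a) If some $D\in\mathcal D$ satisfies $\int\mathbb E\big[\|\nabla(D-m)\|_F^2+|e_D|^2\big]d\tau\le a^2$, then $\alpha\le\sqrt\Lambda\,a+a^2$.*

*(b) Let $B\ge1$. If every candidate satisfies $\|\nabla D\|_{\rm op}\le B$ and $\mathbb E|D(Y,\tau)-X|^4\le(B^2\sigma^2d)^2$ for all $\tau$, then $V\le25\Lambda^2B^4d^2$.*

Appendix A.5 gives the proof. Part (a) concerns a single member of the class and has no factor of $d$. Part (b) shows that polynomially many noise draws suffice.

## 6 Lower Bounds: What Cannot Be Removed

The first result uses the oscillation mechanism familiar from [11]. It shows that the test in (3) is needed, and that the number of draws cannot be independent of regularity.

**Proposition 6.1 (Limits of local training).** *Let $P=\mathcal N(0,1)$, and call $D$ bad if $\mathrm{TV}(p^D,p_{\tau_0})\ge1/4$.*

*(a) Fix $n$, $r\le\infty$ and a positive continuous time weight. There is a class of three 2-Lipschitz candidates, containing $m$, on which empirical CFM returns a bad candidate with probability at least $0.9$.*

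*(b) Let $B\ge2$, and consider any simulation-free method that probes at most $n_{\rm pr}$ points. There is a class of two $(1+B)$-Lipschitz candidates, containing $m$, on which it returns a bad one with probability at least $\frac12\big(1-n_{\rm pr}/\lfloor B\Lambda/2\rfloor\big)$.*

Appendix A.6 gives the proof. The second result is a standard application of Fano's inequality. It shows that Theorem 5.1 is optimal for log-concave data up to the factor $\Lambda$.

**Proposition 6.2 (Statistical limit).** *Let $N\ge8$, $\epsilon\le1/10$, $\sigma_0\le1$ and $d\ge8\log N$. There are $N$ Gaussian laws with identity covariance such that any method estimating $p_{\tau_0}$ within total variation $\epsilon$, with probability at least $2/3$ under each, needs $n\ge\log N/(600\epsilon^2)$.*

Appendix A.7 gives the proof.

## 7 Conclusion

A deterministic flow can be learned in total variation from an arbitrary finite class without solving its ODE. The data requirement exceeds the likelihood rate by a factor $O(1+\kappa^2)$ that does not depend on the class. This factor is logarithmic for log-concave laws and for Gaussian mixtures with a common spherical covariance. In general it is controlled by mutual information.

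We do not prove that $\kappa^2$ is necessary, so it remains open whether simulation-free training can be dimension-free for every data law. The upper and lower bounds on noise draws do not match. Our results are statistical: they assume exact divergences, exact integration at sampling time, and a global solution of the min–max problem. We report no experiments.

## Appendix A Proofs

We use three published facts.

**(F1) Gaussian divergence identity** [24, Prop. 1.3.1]. For a field $F$ with $F,\nabla F\in L^2(q^x_\tau)$,
$$
\mathbb E_{q^x_\tau}\Big(-\nabla\cdot F+\frac{F\cdot(y-x)}{\sigma^2}\Big)^2=\mathbb E_{q^x_\tau}\Big[\operatorname{tr}\big((\nabla F)^2\big)+\frac{|F|^2}{\sigma^2}\Big].
$$

**(F2) Information and estimation** [25, 26]. Put $\gamma=\sigma^{-2}$ and $\operatorname{mmse}(\gamma)=\mathbb E|X-m|^2$. Then
$$
I(X;Y)=\tfrac12\int_0^\gamma\operatorname{mmse},\qquad \operatorname{mmse}'(\gamma)=-\mathbb E\|\operatorname{Cov}(X\mid Y)\|_F^2 .
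$$

**(F3) Innovations** [27, Ch. 7]. Let $O_\gamma=\gamma X+B_\gamma$, with $B$ an independent Brownian motion. Then $O_\gamma-\int_0^\gamma\mathbb E[X\mid O_{\le u}]\,du$ is a Brownian motion in the filtration of $O$.

For bounded $g$, write $\nu_\tau=\int g(x)q^x_\tau\,P(dx)$ and $M=\nu_\tau/p_\tau=\mathbb E[g(X)\mid Y]$. Both $\nu_\tau$ and $p_\tau$ solve $\partial_\tau u=\sigma^2\Delta u$.

Any derivative of $\nu_\tau$ or $p_\tau$, divided by $p_\tau$, is a conditional expectation of a variable bounded by a polynomial in $|Z|$. It therefore has all moments under $p_\tau$, uniformly in $\tau$. The derivatives of $M$ and $s$ are polynomials in these ratios. This justifies the differentiations and integrations by parts below.

### A.1 Proof of Theorem 4.1

**(i)** By (1),
$$
R_D-R_m=-\nabla\cdot(D-m)+\frac{(D-m)\cdot(y-x)}{\sigma^2}.
$$
Substituting $y-x=-\sigma^2s+\sigma\zeta$ gives the decomposition. The definition of $m$ gives $\mathbb E[\zeta\mid Y]=0$. Also $\mathbb E[(m-X)\cdot(Y-X)\mid Y]=\operatorname{tr}\operatorname{Cov}(X\mid Y)=\sigma^2\nabla\cdot m$, so $\mathbb E[R_m\mid Y]=0$.

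Since $\nabla M=\operatorname{Cov}(g(X),X\mid Y)/\sigma^2$, we have $\mathbb E[g\zeta\mid Y]=-\sigma\nabla M$. We record the consequence

$$
\mathbb E[gR_D\mid Y]=\mathbb E[gR_m\mid Y]+M\rho_D-\sigma\,e_D\cdot\nabla M.\tag{4}
$$

**(ii)** Put $\xi=\langle\psi R_m\rangle_X$. It is square integrable by (F1) and has mean zero by (i). For bounded $g$, (2) gives
$$
\mathbb E[g\xi]=\int\mathbb E\big[\psi\,\mathbb E[gR_m\mid Y]\big]d\tau\le\kappa\|g\|_2 .
$$
Bounded functions are dense in $L^2(P)$, so $\|\xi\|_2\le\kappa$.

**(iii)** In (F3), the variable $O_\gamma/\gamma$ has conditional law $q^X_\tau$ at $\sigma=\gamma^{-1/2}$, and it is sufficient for $X$. The innovation therefore satisfies $d\widetilde B=(X-m)\,d\gamma+dB$. Integrating over $\gamma\in[\sigma_1^{-2},\sigma_0^{-2}]$, set
$$
A=\int\sigma w\cdot d\widetilde B-\frac12\int\sigma^2|w|^2\,d\gamma .
$$
An exponential local martingale is a supermartingale, so $\mathbb Ee^A\le1$. The integral against $B$ has mean zero given $X$, and $|d\gamma|=2\sigma^{-2}d\tau$. Hence $\mathbb E[A\mid X]=-\langle2w\cdot\zeta+|w|^2\rangle_X$. Conditional Jensen finishes the proof. ∎

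### A.2 Proof of Theorem 4.2

Let $\mathcal A=\partial_\tau-\sigma^2(\Delta+2s\cdot\nabla)$. The heat equation and integration by parts give $\mathcal AM=0$ and $\frac d{d\tau}\mathbb EF=\mathbb E\,\mathcal AF$ for the functions $F(Y,\tau)$ used here. For smooth convex $\phi$, it follows that

$$
\int\sigma^2\,\mathbb E\big[\phi''(M)|\nabla M|^2\big]d\tau=\mathbb E\phi(M_{\tau_0})-\mathbb E\phi(M_{\tau_1})\le\mathbb E\phi(M_{\tau_0})-\phi(\mathbb Eg).\tag{5}
$$

**(a)** Averaging (1) with $D=m$ against $g\,dP$ gives
$$
p_\tau\,\mathbb E[gR_m\mid Y]=\partial_\tau\nu_\tau-\sigma^2\nabla\cdot(\nu_\tau s)=\sigma^2\nabla\cdot(p_\tau\nabla M).
$$
Define four functions of $\tau$:
$$
Q=\sigma^4\,\mathbb E(\Delta M+s\cdot\nabla M)^2,\qquad H=\sigma^4\,\mathbb E\|\nabla^2M\|_F^2,
$$
$$
W=\sigma^2\,\mathbb E|\nabla M|^2,\qquad T=\sigma^2\,\mathbb E[\nabla M\cdot\Sigma\nabla M].
$$
Then $Q=\mathbb E\big(\mathbb E[gR_m\mid Y]\big)^2$. Since $\nabla s=(\Sigma-I_d)/\sigma^2$, two integrations by parts give the Bochner identity
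$$
Q=H-\sigma^4\,\mathbb E[\nabla M\cdot(\nabla s)\nabla M]=H+W-T .
$$

Differentiating $\mathcal AM=0$ in $y$ gives $\mathcal A\nabla M=2(\Sigma-I_d)\nabla M$. Therefore
$$
\mathcal A|\nabla M|^2=4\nabla M\cdot(\Sigma-I_d)\nabla M-2\sigma^2\|\nabla^2M\|_F^2,
$$
and so $W'=4T-2W-2H=2T-2Q$. Using $T\le KW$,
$$
\int Q\,d\tau\le K\int W\,d\tau+\tfrac12W(\tau_0).
$$

By (5) with $\phi(u)=u^2$, we have $\int W\,d\tau\le\frac12\operatorname{Var}M_{\tau_0}$. Conditional Cauchy–Schwarz gives $|\operatorname{Cov}(g,X\mid Y)|^2\le K\sigma^2\operatorname{Var}(g\mid Y)$, so $W(\tau_0)\le K\,\mathbb E\operatorname{Var}(g\mid Y_0)$. By the law of total variance,
$$
\int Q\,d\tau\le\frac K2\operatorname{Var}g .
$$
Cauchy–Schwarz in $\tau$ yields $\kappa^2\le K\Lambda/2$.

If $P$ is log-concave, the posterior is $\sigma^{-2}$-strongly log-concave. The Brascamp–Lieb inequality then gives $\operatorname{Cov}(X\mid Y)\preceq\sigma^2I_d$.

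**(b)** Apply (F1) to $F=m-x$ and use (F2):
$$
\mathbb ER_m^2=-\gamma^2\operatorname{mmse}'(\gamma)+\gamma\operatorname{mmse}(\gamma).
$$
Put $\gamma_i=\sigma_i^{-2}$. Integrate by parts and use $\gamma_1\operatorname{mmse}(\gamma_1)\le\int_0^{\gamma_1}\operatorname{mmse}$, which holds by monotonicity. This gives

$$
\int\mathbb ER_m^2\,d\tau=\frac12\int_{\gamma_1}^{\gamma_0}(-\gamma\operatorname{mmse}'+\operatorname{mmse})\,d\gamma\le\int_0^{\gamma_0}\operatorname{mmse}\,d\gamma=2I(X;Y_0).\tag{6}
$$

Because $\mathbb E[R_m\mid Y]=0$, we may center $g$ in (2). Cauchy–Schwarz then gives the claim.

**(c)** Center $g$, and write $I_U=I(U;Y_0)$. Put $\varsigma^2=a^2+\sigma^2$ and $\lambda=\sigma^2/\varsigma^2=d\log\varsigma/d\tau\le1$.

Given $U=u$, the data law is Gaussian, with optimal denoiser $m_u=\lambda u+(1-\lambda)y$. Also $m=\lambda\widetilde m+(1-\lambda)y$, where $\widetilde m=\mathbb E[U\mid Y=y]$. Apply the algebraic identity (4) to this conditional law, with $m$ as the candidate:
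$$
\mathbb E[gR_m\mid Y,U]=\mathbb E[gR_{m_U}\mid Y,U]+M^U\rho^U-\sigma\,e^U\cdot\nabla M^U .
$$
Here $M^U=\mathbb E[g\mid Y,U]$, $e^U=\lambda(\widetilde m-U)/\sigma$ and $\rho^U=\lambda\widetilde R$, where
$$
\widetilde R=-\nabla\cdot\widetilde m+(\widetilde m-U)\cdot(y-U)/\varsigma^2
$$
is the residual (1) of the optimal denoiser of $U$ at noise level $\varsigma$.

We bound the time integral of the expected absolute value of each term.

- By (a), applied conditionally with $K=1$, the first is at most $\sqrt{\Lambda/2}\,\|g\|_2$.
- By (6) for $U$, the second is at most $\|g\|_2\int\|\widetilde R\|_2\,d\log\varsigma\le\sqrt{2\Lambda I_U}\,\|g\|_2$.
- By (F2), $\int\mathbb E|e^U|^2d\tau=\int\varsigma^{-2}\,\mathbb E|\widetilde m-U|^2\,d\log\varsigma\le I_U$. By (5), $\int\sigma^2\mathbb E|\nabla M^U|^2d\tau\le\|g\|_2^2/2$. So the third is at most $\sqrt{I_U/2}\,\|g\|_2$.

Conditional Jensen and $\Lambda\ge1$ give $\kappa\le\sqrt{\Lambda/2}\,(1+3\sqrt{I_U})$. Hence $\kappa^2\le5\Lambda(1+I_U)$. ∎

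### A.3 Proof of Theorem 4.3

The claim is trivial if $\eta=1$, so assume $\eta<1$. Take $g=\mathbf 1_G$, so that $M>0$. By (1),
$$
\partial_\tau\nu_\tau+\nabla\cdot\big(\nu_\tau(y-D)\big)=F_\tau:=p_\tau\,\mathbb E[gR_D\mid Y].
$$

Let $\Phi_\tau$ be the candidate's flow with $\Phi_{\tau_1}=\mathrm{id}$, and let $j_\tau=\det\nabla\Phi_\tau>0$. Liouville's formula gives
$$
\frac d{d\tau}\big[\nu_\tau(\Phi_\tau)\,j_\tau\big]=F_\tau(\Phi_\tau)\,j_\tau,\qquad p^D(\Phi_{\tau_0})\,j_{\tau_0}=\pi .
$$
Integrating in $\tau$ and changing variables,
$$
\|\nu_{\tau_0}-p^D\|_1\le\|\nu_{\tau_1}-\pi\|_1+\int\|F_\tau\|_1\,d\tau .
$$
We have $\|p_\tau-\nu_\tau\|_1=\eta$ for all $\tau$. Convexity of KL and Pinsker's inequality give $\|p_{\tau_1}-\pi\|_1\le m_2/\sigma_1$. Thus

$$
2\,\mathrm{TV}(p^D,p_{\tau_0})\le\frac{m_2}{\sigma_1}+2\eta+\int\|F_\tau\|_1\,d\tau.\tag{7}
$$

By (4) and Young's inequality,
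$$
\big|\mathbb E[gR_D\mid Y]\big|\le\big|\mathbb E[gR_m\mid Y]\big|+M\big(|\rho_D|+|e_D|^2\big)+\frac{\sigma^2|\nabla M|^2}{4M}.
$$
Take expectations and integrate in $\tau$. The first term is at most $\kappa\sqrt\eta$ by (2). The second equals $\mathbb E[b_D(X)\mathbf 1_G(X)]$.

For the third, apply (5) to $\phi(u)=(u+c)\log(u+c)$, use $\mathbb E\phi(M_{\tau_0})\le\mathbb E\phi(g)$, and let $c\downarrow0$:
$$
\int\sigma^2\,\mathbb E\frac{|\nabla M|^2}{M}\,d\tau\le-(1-\eta)\log(1-\eta)\le\eta .
$$
Substituting these bounds in (7) proves the theorem. ∎

### A.4 Proof of Theorem 5.1

Let $D^\circ$ attain $\alpha$, and abbreviate its quantities by $e^\circ,\rho^\circ,b^\circ$. Set
$$
\beta=(1+\kappa)\sqrt\ell,\qquad \mu_D=\mathbb E\min\{b_D(X),\beta\}.
$$
These are used only in the analysis.

**Step 1: expand the objective.** Write $\psi=\psi_{D,D'}$. By Theorem 4.1(i) and $(D-x)/\sigma=e_D+\zeta$,

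$$
h_{D,D'}=\psi\rho_D+\psi R_m+|e_D|^2-|e_{D'}|^2+w\cdot\zeta,\qquad w=(2+\psi)e_D-2e_{D'}.\tag{8}
$$

The field $w$ depends only on $(y,\tau)$, and $|w|^2\le18|e_D|^2+8|e_{D'}|^2$.

Since $(D'-y)/\sigma^2=s+e_{D'}/\sigma$, we also have
$$
\rho_D-\widehat\rho_{D,D'}=\rho_{D'}+(e_D-e_{D'})\cdot e_{D'} .
$$
The definition of $\psi$ gives $\psi\rho_D\ge|\rho_D|-2|\rho_D-\widehat\rho_{D,D'}|$. With $D'=D^\circ$ and $2uv\le u^2/4+4v^2$, this becomes

$$
\psi\rho_D\ge|\rho_D|-2|\rho^\circ|-\tfrac14|e_D|^2-6|e^\circ|^2.\tag{9}
$$

**Step 2: control one block.** Fix a pair $(D,D')$ and a block $j$. A bar denotes the average over its $\ell$ examples. Each of the following holds with probability at least $0.98$.

1. $\overline{b^\circ}\le50\alpha$, by Markov's inequality.
2. $\big|\overline{\langle\psi R_m\rangle}\big|\le\kappa\sqrt{50/\ell}$, by Theorem 4.1(ii) and Chebyshev's inequality.
3. $\big|\widehat S_j-\overline{\langle h_{D,D'}\rangle}\big|\le\sqrt{50V/(\ell r)}$, by Chebyshev's inequality.
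4. For a fixed $\theta>0$ and a fixed sign, $\pm\overline{\langle w\cdot\zeta\rangle}\le\theta\,\overline{\langle|w|^2\rangle}+1/(\theta\ell)$. To see this, apply Theorem 4.1(iii) to $\mp2\theta w$, multiply over the block, and use Markov's inequality at level $e^4$.
5. $\overline{b_D}\ge\mu_D/2-25\beta/\ell$. Indeed, $\min\{b_D,\beta\}$ has variance at most $\beta\mu_D$, and $\sqrt{50\beta\mu_D/\ell}\le\mu_D/2+25\beta/\ell$.

For the pair $(D^\circ,D')$, use (8) and item 4 with the plus sign and $\theta=1/8$. The terms in $|e_{D'}|^2$ cancel, leaving
$$
\overline{\langle h_{D^\circ,D'}\rangle}\le\tfrac{13}4\,\overline{b^\circ}+\big|\overline{\langle\psi R_m\rangle}\big|+\frac8\ell .
$$
For the pair $(D,D^\circ)$, use (8), (9) and item 4 with the minus sign and $\theta=1/72$:
$$
\overline{\langle h_{D,D^\circ}\rangle}\ge\tfrac12\,\overline{b_D}-8\,\overline{b^\circ}-\big|\overline{\langle\psi R_m\rangle}\big|-\frac{72}\ell .
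$$

Put $\mathcal E=\alpha+(1+\kappa)/\sqrt\ell+\sqrt{V/(\ell r)}$. The other items now give an absolute constant $C_1$ such that each of

$$
\widehat S_j(D^\circ,D')\le C_1\mathcal E,\qquad \widehat S_j(D,D^\circ)\ge\mu_D/4-C_1\mathcal E\tag{10}
$$

holds with probability at least $0.9$.

**Step 3: take medians.** The blocks are independent. By Hoeffding's inequality, a given inequality in (10) fails in at least half of them with probability at most $e^{-0.32L}\le\delta/(2N)$. There are $2N$ such inequalities. So with probability at least $1-\delta$, all hold for the medians.

On that event, the definition of $\widehat D$ gives
$$
\frac{\mu_{\widehat D}}4-C_1\mathcal E\le\max_{D'}\operatorname*{median}_j\widehat S_j(\widehat D,D')\le\max_{D'}\operatorname*{median}_j\widehat S_j(D^\circ,D')\le C_1\mathcal E .
$$
Thus $\mu:=\mu_{\widehat D}\le8C_1\mathcal E$.

**Step 4: apply the certificate.** In Theorem 4.3 take $G=\{b_{\widehat D}\le\beta\}$. Then $\mathbb E[b_{\widehat D}\mathbf 1_G]\le\mu$ and $\eta\le\mu/\beta\le\mu$. Moreover $\kappa\sqrt\eta\le\frac12(\mu+\kappa^2/\beta)$. Therefore
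$$
\mathrm{TV}(p^{\widehat D},p_{\tau_0})\le\frac{m_2}{2\sigma_1}+2\mu+\frac{1+\kappa}{4\sqrt\ell}.
$$
Finally, $\ell\ge n/(2L)$ and $L\le7\log(2N/\delta)$. ∎

### A.5 Proof of Proposition 5.2

**(a)** Theorem 4.1(i) gives $\rho_D=\mathbb E[R_D-R_m\mid Y]$. Jensen's inequality and (F1) with $F=D-m$ give
$$
\mathbb E\rho_D^2\le\mathbb E\big[\|\nabla(D-m)\|_F^2+|e_D|^2\big].
$$
Apply Cauchy–Schwarz in $\tau$.

**(b)** We have $|\nabla\cdot D|\le Bd$ and $\mathbb E|Z|^4\le3d^2$. By (1), (3) and Hölder's inequality, at every $\tau$,
$$
\|h_{D,D'}\|_2\le2B^2d+Bd+3^{1/4}Bd\le5B^2d .
$$
Squaring and integrating gives the claim. ∎

### A.6 Proof of Proposition 6.1

Put $c=\sqrt{1+\sigma^2}$, so $m=y/c^2$. For a continuous $\chi(\tau)\ge0$ with $\int\chi\,d\tau=1$, define
$$
D_{\theta,\omega}=\theta+\frac{y-\theta}{c^2}-\chi(\tau)\,\frac c\omega\,\sin\frac{\omega(y-\theta)}c .
$$
This candidate is $(1+\max\chi)$-Lipschitz in $y$.

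Along its ODE, the phase $\varphi=\omega(y-\theta)/c$ satisfies $\varphi'=\chi\sin\varphi$. Running from $\tau_1$ to $\tau_0$ therefore multiplies $\tan(\varphi/2)$ by $e^{-1}$.

As $\omega\to\infty$, the phase becomes uniform modulo $2\pi$ under any fixed density, by the Riemann–Lebesgue lemma. Consider the set $\{|\tan(\varphi/2)|\le e^{-1/2}\}$ at time $\tau_0$. Its limiting probability is $\frac2\pi\arctan e^{-1/2}<0.35$ under $p_{\tau_0}$, and $\frac2\pi\arctan e^{1/2}>0.65$ under the model. So $D_{\theta,\omega}$ is bad for all large $\omega$.

**(a)** Take $\chi=1/\Lambda$ and the class $\{m,D_{\theta,\omega},D_{-\theta,\omega}\}$. As $\omega\to\infty$, $D_{\pm\theta,\omega}$ converges uniformly to $m\pm\theta\sigma^2/c^2$.

The empirical CFM loss of this limit exceeds that of $m$ by $\pm2\theta A_1+\theta^2A_2$, where $A_2$ is bounded and $A_1$ is a weighted empirical average of $m(Y)-X$. Given the noise draws, $A_1$ is affine in the first example with nonzero slope. Hence $A_1\ne0$ almost surely.

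For small enough $\theta$, one of the two limits thus has strictly smaller loss than $m$ with probability at least $0.95$. Fix this $\theta$ and take $\omega$ large. The same then holds for $D_{\pm\theta,\omega}$ with probability at least $0.9$, and both are bad.

**(b)** The time interval contains $\lfloor B\Lambda/2\rfloor$ disjoint open windows of length $2/B$. Choose one uniformly, and take $\chi\le B$ with compact support inside it. Present $m$ and a bad $D_{0,\omega}$ in uniformly random order.

With probability at least $1-n_{\rm pr}/\lfloor B\Lambda/2\rfloor$, no probe lies in the window. The two candidates then agree near every probe, so the method chooses the bad one with conditional probability $1/2$. Some fixed window and order attain at least the average failure probability. ∎

### A.7 Proof of Proposition 6.2

By the Varshamov–Gilbert bound, $\{0,1\}^d$ contains $N$ points at pairwise Hamming distance at least $d/4$. Scale them by $20\epsilon/\sqrt d$ and use them as the means. Their pairwise distances lie in $[10\epsilon,20\epsilon]$.

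The data laws have pairwise KL divergence at most $200\epsilon^2$. Since $\sigma_0\le1$, their smoothed versions are at total variation distance at least $\Pr(|Z_1|\le5\epsilon/\sqrt2)>2\epsilon$, where $Z_1$ is a standard normal.

An estimate within $\epsilon$ therefore identifies the law. Fano's inequality gives $\frac23\log N\le200n\epsilon^2+\log2$. Since $\log2\le\frac13\log N$, the claim follows. ∎
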